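\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mcrlb}{\mathrm{MCRLB}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\real}{\mathfrak{Re}}

\title{A Simple Proof of the Asymptotic Misspecified\\ Cram\'er-Rao Bound for Almost Harmonic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of Elvander and Jakobsson's closed-form expression for the misspecified Cram\'er-Rao bound on the pitch of an inharmonic signal in white Gaussian noise, including its $\cO(N^{-4})$ error term. The proof rests on an exact identity expressing the bound through the speed of the least squares fit and the curvature of its power, both regarded as functions of the pitch alone. As in the original derivation, we assume that the bound is defined and that the fitted harmonics remain separated. For a fixed signal with distinct frequencies, we show that the expression then holds if and only if each fitted harmonic stays away from the signal components with other indices, and that this can always be arranged by renumbering the components. The proof also covers signals varying with the sample length $N$, given the same separations, bounded amplitudes, and a non-degenerate denominator.
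\end{abstract}

\section{Introduction}
Harmonic models are routinely used for speech and music \cite{CJ09}, although sources such as stiff strings produce frequencies that are only close to multiples of a fundamental \cite{Fletcher}. A harmonic estimator applied to such a signal targets the pseudo-true pitch, i.e., that of the best harmonic approximation in $\ell_2$. The usual benchmark for its variance is the misspecified Cram\'er-Rao lower bound (MCRLB) \cite{RH15,FGGR17}; see \cite{KHTR26} for a recent account of the estimators to which this bound applies. A closed-form asymptotic expression for the MCRLB of the pitch was found by Elvander, Ding, and Jakobsson \cite{EDJ20}, and was given an $\cO(N^{-4})$ error term by Elvander and Jakobsson \cite[Prop.~3]{EJ20}. The latter result is the subject of this work.

The only proofs known to us are those in \cite{EDJ20,EJ20}. For $K$ components, they show that two information matrices of order $2K+1$ approach arrowhead form, invert one of them using the Sherman-Morrison-Woodbury formula, and multiply out the resulting product. In \cite{EJ20}, an error matrix with blocks of three different orders is also carried through this product. Herein, we avoid these steps.

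Firstly, we note that the one column of the inverse that is needed is proportional to the tangent of the curve traced by the least squares fit as the pitch varies. This reduces the bound, exactly, to two scalars. Secondly, we evaluate these scalars from the normal equations, whose matrix is $I+\cO(1/N)$ when the harmonics are separated. The ingredients are classical. Eliminating the amplitudes is the variable projection of Golub and Pereyra \cite{GP73}, and the link between the curvature of a concentrated criterion and the inverse Hessian is known from profile likelihood theory \cite{Patefield} (see also \cite{HN94} for concentrated Cram\'er-Rao bounds). The approximate criterion that appears is that of harmonic summation \cite{CJ09}, and we use the familiar device of centering the time axis \cite{RB74}. Our contribution is to combine these into a proof of the expression in \cite{EJ20}.

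Lastly, we settle two points left implicit in \cite{EJ20}, for fixed signals with distinct frequencies and separated fitted harmonics. We determine how the components must be numbered for the expression to hold, and we prove that its denominator is then non-degenerate, which the error term requires.

\section{Signal model and assumptions}
For $t=0,\ldots,N-1$, let
\begin{align*}
x_t=\sum_{k=1}^K\tilde r_ke^{i\tilde\phi_k+i\tilde\omega_kt},\qquad
\mu_t(\theta)=\sum_{k=1}^Kr_ke^{i\phi_k+ik\omega t}
\end{align*}
be the signal and the harmonic model, where $\tilde r_k>0$, the $\tilde\omega_k$ are distinct modulo $2\pi$, and $\theta=[\,\omega\;\;\phi_1\ldots\phi_K\;\;r_1\ldots r_K\,]^T$. The signal is observed in circularly symmetric white Gaussian noise of variance $\tilde\sigma^2$. Writing $\av{g}=N^{-1}\sum_{t=0}^{N-1}g_t$, a pseudo-true parameter $\theta_0$ is a global minimizer of
\begin{align*}
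f(\theta)=\av{|\mu(\theta)-x|^2}.
\end{align*}
Its entries, which depend on $N$, are denoted $\omega_0\in[-\pi,\pi)$, $\phi_k$, and $r_k\ge0$. With $\sigma^2=\tilde\sigma^2+f(\theta_0)$ and all derivatives taken at $\theta_0$, the matrices in \cite[Prop.~2]{EJ20} are
\begin{align}\label{eq:FA}
F=\frac{2\tilde\sigma^2N}{\sigma^4}\,\real\av{\nabla\mu\,\nabla\mu^H},\qquad
A=-\frac{N}{\sigma^2}\nabla^2f,
\end{align}
and the bound is $\mcrlb(\omega_0)=e_1^TA^{-1}FA^{-1}e_1$, where $e_1$ is the first unit vector. Throughout, $A$ is assumed to be non-singular, as this definition requires.

We use two conditions, each to hold for some constant $\delta>0$, all large $N$, and all $k\ne\ell$ in $\{1,\ldots,K\}$:
\begin{align}
|\sin((k\omega_0-\ell\omega_0)/2)|&\ge\delta,\tag{A1}\label{A1}\\
|\sin((k\omega_0-\tilde\omega_\ell)/2)|&\ge\delta.\tag{A2}\label{A2}
\end{align}
Condition \eqref{A1} makes precise the assumption, used in the proof in \cite{EJ20}, that the pitch is far enough from zero for the harmonics to decorrelate. If $K|\omega_0|\le\pi$, it only asks that $|\sin(\omega_0/2)|\ge\delta$. Condition \eqref{A2} says that harmonic $k$ can only approach component $k$. As shown in Prop.~\ref{prop:numbering}, for a fixed signal this is a matter of numbering. In asymptotic statements, $K$ and $\tilde\sigma^2$ are fixed, and $N$ may run through any infinite set of integers.

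\section{The MCRLB along the least squares curve}
Introduce centered time and scaled frequency as
\begin{align*}
c=\frac{N-1}{2},\qquad u_t=\frac{t-c}{N},\qquad z=N\omega,\qquad z_0=N\omega_0,
\end{align*}
so that $|u_t|<1/2$, $\av{u}=0$, and $\tau\triangleq\av{u^2}=(N^2-1)/(12N^2)$. Let
\begin{align*}
m(z)=\sum_{k=1}^Kb_k(z)e^{ikzu},\qquad P(z)=\av{|m(z)|^2}
\end{align*}
be the orthogonal projection of $x$ onto the span of the $K$ harmonics, and its power. Then, $z_0$ maximizes $P$, $m(z_0)=\mu(\theta_0)$, and $b_k(z_0)=r_ke^{i(\phi_k+kc\omega_0)}$. Primes denote derivatives.

\begin{proposition}[Concentrated MCRLB]\label{prop:exact}
If $N\ge K$ and \eqref{A1} holds at this $N$, then
\begin{align}\label{eq:exact}
\mcrlb(\omega_0)=\frac{2\tilde\sigma^2}{N^3}\,\frac{\av{|m'(z_0)|^2}}{P''(z_0)^2}.
\end{align}
\end{proposition}
\begin{proof}
The harmonics are linearly independent near $z_0$, so the $b_k$ are smooth there. No $r_k$ is zero, as $\phi_k$ would then be arbitrary, whereas a minimizer with a non-singular Hessian is isolated. Hence, $m(z)=\mu(\theta(z))$ for a smooth curve $\theta(z)$ through $\theta_0$ with first entry $z/N$.

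On this curve, $f=\av{|x|^2}-P$, and the partial derivatives of $f$ with respect to the phases and amplitudes vanish. By the chain rule, $\nabla f(\theta(z))=-NP'(z)e_1$. Differentiating at $z_0$ and using \eqref{eq:FA},
\begin{align*}
A\theta'=\frac{N^2P''}{\sigma^2}\,e_1,\qquad
\theta'^TF\theta'=\frac{2\tilde\sigma^2N}{\sigma^4}\av{|m'|^2}.
\end{align*}
As $\theta'\neq0$, we get $P''\ne0$ and $A^{-1}e_1=\sigma^2\theta'/(N^2P'')$, which gives \eqref{eq:exact}.
\end{proof}

To state the result of \cite{EJ20}, let $\breve\omega_k=k\omega_0-\tilde\omega_k$ and $\psi_{kt}=\phi_k-\tilde\phi_k+\breve\omega_kt$, and define
\begin{align*}
C&=\frac{N(N^2-1)}{6}\sum_kk^2r_k^2,\\
Z&=2\sum_kk^2r_k\Big(\tilde r_k\sum_tt^2\cos\psi_{kt}-r_k\frac{N(N-1)(2N-1)}{6}\Big),\\
D&=2(N-1)\sum_kk^2r_k\Big(r_k\frac{N(N-1)}{2}-\tilde r_k\sum_tt\cos\psi_{kt}\Big),\\
E&=\frac2N\sum_kk^2\Big[\Big(\tilde r_k\sum_tt\sin\psi_{kt}\Big)^2+\Big(\tilde r_k\sum_tt\cos\psi_{kt}-r_k\frac{N(N-1)}{2}\Big)^2\Big],
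\end{align*}
as well as $Q=C-E+Z+D$.

\begin{proposition}[Asymptotic MCRLB]\label{prop:main}
Assume \eqref{A1} and \eqref{A2}. If the parameters of $x$ are fixed, then, as $N\to\infty$,
\begin{align}\label{eq:main}
\mcrlb(\omega_0)=\tilde\sigma^2\frac{C+E}{(C-E+Z+D)^2}+\cO(N^{-4}).
\end{align}
The same holds if the parameters of $x$ vary with $N$, provided that the $\tilde r_k$ are bounded and $\liminf Q/N^3>0$.
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

\begin{remark}
The proof identifies the two parts of \eqref{eq:main}. Up to $\cO(1/N)$, the quantity $(C+E)/N^3$ is twice the squared speed $\av{|m'|^2}$ of the fit, and $Q/N^3$ is the curvature $-P''$ of its power.
\end{remark}

Condition \eqref{A2} is not stated in \cite{EJ20}. The following proposition, which is not used in the proof of Prop.~\ref{prop:main}, shows that imposing it excludes no fixed signal satisfying \eqref{A1} for which \eqref{eq:main} is true.

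\begin{proposition}[Numbering of the components]\label{prop:numbering}
Let the parameters of $x$ be fixed, and assume \eqref{A1}.
\begin{enumerate}
\item[(a)] The components of $x$ can be renumbered, in a way that may depend on $N$, so that \eqref{A2} and \eqref{eq:main} hold.
\item[(b)] For a given numbering, \eqref{eq:main} holds if and only if \eqref{A2} holds for some $\delta>0$ and all large $N$.
\end{enumerate}
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

\section{Discussion}
The proof of Prop.~\ref{prop:main} uses a single decay estimate, that of the Dirichlet kernel away from its peaks. The only matrix whose inverse is estimated is a small perturbation of the identity, and scaling the frequency by $N$ puts all error terms at the same order.

No lower bound on the fitted amplitudes is needed. This is of some importance, as the arrowhead lemma in \cite{EJ20} takes the diagonal of $F/N$ to be bounded away from zero. The entry for $\phi_k$ is $2\tilde\sigma^2r_k^2/\sigma^4$, which tends to zero whenever harmonic $k$ stays away from all signal components.

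For a fixed signal satisfying \eqref{A1} and \eqref{A2}, the proof also shows that $\mcrlb(\omega_0)\sim\tilde\sigma^2/C$. The terms $E$, $Z$, and $D$ thus matter to leading order only for signals varying with $N$, such as those with inharmonicity of order $1/N$. The second part of Prop.~\ref{prop:main} covers such signals as long as $\liminf Q/N^3>0$.

\appendix
\subsection{Proof of Proposition~\ref{prop:main}}
Write $\alpha\doteq\beta$ for $\alpha-\beta=\cO(1/N)$. The Dirichlet kernel
\begin{align*}
h(\nu)=\av{e^{i\nu u}}=\frac{\sin(\nu/2)}{N\sin(\nu/(2N))}
\end{align*}
is real and even. By the first expression, $|h|,|h'|,|h''|\le1$, and by the second,
\begin{align}\label{eq:decay}
h(\nu)\doteq h'(\nu)\doteq h''(\nu)\doteq0\quad\text{if }|\sin(\nu/(2N))|\ge\delta.
\end{align}
Let $h_k,h_k',h_k''$ be the values at $\nu=N\breve\omega_k$, and let $w_k=k^2\tilde r_k^2$. Also, write $x=\sum_ka_ke^{i\tilde z_ku}$, with $\tilde z_k=N\tilde\omega_k$ and $a_k=\tilde r_ke^{i(\tilde\phi_k+c\tilde\omega_k)}$.

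\emph{Step 1: the fit.}
The normal equations $\av{(m-x)e^{-ikzu}}=0$ read
\begin{align*}
\sum_\ell h((k-\ell)z)\,b_\ell=\sum_\ell a_\ell\,h(kz-\tilde z_\ell),\qquad k=1,\ldots,K.
\end{align*}
Separating the terms with $\ell=k$ gives $(I+R)b=q+\varepsilon$, where $q_k=a_kh(kz-\tilde z_k)$. By \eqref{A1}, \eqref{A2}, and \eqref{eq:decay}, $R$ and $\varepsilon$ are $\cO(1/N)$ at $z_0$, together with their first two derivatives. The same is therefore true of $(I+R)^{-1}-I$. Thus, $b\doteq q$ and $P=\av{m\bar x}=(q+\varepsilon)^Hb\doteq q^Hq$ at $z_0$, together with two derivatives. In particular,
\begin{align}\label{eq:fit}
b_k\doteq a_kh_k,\qquad b_k'\doteq ka_kh_k',\qquad
P\doteq\sum_k\tilde r_k^2h_k^2,\qquad
P''\doteq2\sum_kw_k(h_k'^2+h_kh_k'').
\end{align}
Next, $m'=\sum_k(b_k'+ikub_k)e^{ikzu}$. The cross terms of $\av{|m'|^2}$ are bounded multiples of $h$, $h'$, and $h''$ at $(k-\ell)z_0$, and are thus $\cO(1/N)$. As $\av{u}=0$,
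\begin{align}\label{eq:speed}
\av{|m'|^2}\doteq\sum_k\big(|b_k'|^2+\tau k^2|b_k|^2\big)\doteq\sum_kw_k(h_k'^2+\tau h_k^2).
\end{align}

\emph{Step 2: the constants.}
Let
\begin{align*}
\gamma_k=a_ke^{-iN\breve\omega_ku}-b_k=e^{i(\phi_k+kc\omega_0)}\big(\tilde r_ke^{-i\psi_{kt}}-r_k\big).
\end{align*}
As $t/N=u+c/N$ and $t^2-(N-1)t=N^2u^2-c^2$, the definitions of the constants may be written as
\begin{align*}
\frac{C}{2N^3}=\tau\sum_kk^2|b_k|^2,\qquad
\frac{E}{2N^3}=\sum_kk^2\big|\av{(u+\tfrac cN)\gamma_k}\big|^2,\qquad
\frac{Z+D}{2N^3}=\sum_kk^2\,\real\big(\bar b_k\av{(u^2-\tfrac{c^2}{N^2})\gamma_k}\big).
\end{align*}
Here, $\av{\gamma_k}=a_kh_k-b_k\doteq0$, $\av{u\gamma_k}=ia_kh_k'$, and $\av{u^2\gamma_k}=-a_kh_k''-\tau b_k$. Hence, term by term,
\begin{align}\label{eq:constants}
\frac{C}{2N^3}\doteq\tau\sum_kw_kh_k^2,\qquad
\frac{E}{2N^3}\doteq\sum_kw_kh_k'^2,\qquad
\frac{C+Z+D}{2N^3}\doteq-\sum_kw_kh_kh_k''.
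\end{align}
Comparing with \eqref{eq:fit} and \eqref{eq:speed} gives $2\av{|m'|^2}\doteq(C+E)/N^3$ and $-P''\doteq Q/N^3$, with all four quantities being bounded. Substitution in \eqref{eq:exact} proves \eqref{eq:main} whenever $\liminf Q/N^3>0$.

\emph{Step 3: the denominator for a fixed signal.}
By compactness, it suffices to show that $Q/N^3$ has a positive limit along every subsequence on which $\omega_0$ converges, say to $\omega_*$. Let $\cI=\{k\mid k\omega_*\equiv\tilde\omega_k \bmod 2\pi\}$. For $k\notin\cI$, \eqref{eq:decay} gives $h_k,h_k',h_k''\to0$.

The estimate of $P$ in \eqref{eq:fit} used only \eqref{A1} and \eqref{A2}, and these hold also at $\omega_*$. As $z_0$ maximizes $P$,
\begin{align*}
\sum_{k\in\cI}\tilde r_k^2h_k^2+o(1)=P(z_0)\ge P(N\omega_*)=\sum_{k\in\cI}\tilde r_k^2+o(1),
\end{align*}
so $h_k^2\to1$ for $k\in\cI$. The set $\cI$ is non-empty, since $P(z_0)\ge P(\tilde z_1)\ge|\av{xe^{-i\tilde z_1u}}|^2\to\tilde r_1^2>0$.

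For $k\in\cI$, the sequence $\eta=e^{iN\breve\omega_ku}-h_k$ has $\av{|\eta|^2}=1-h_k^2\to0$. By the Cauchy-Schwarz inequality, $h_k'=i\av{u\eta}\to0$ and $h_k''+\tau h_k=-\av{u^2\eta}\to0$. As $\tau\to1/12$, \eqref{eq:constants} yields
\begin{align}\label{eq:limit}
\frac{E}{N^3}\to0,\qquad
\lim\frac{Q}{N^3}=\lim\frac{C}{N^3}=\frac16\sum_{k\in\cI}w_k>0.
\end{align}
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:numbering}}
(a) The function $|\sin((\alpha-\beta)/2)|$ is a metric on the circle. Decrease $\delta$ so that the components, as well as the harmonics, are at mutual distance at least $\delta$. Pair a harmonic with a component if their distance is less than $\delta/2$. By the triangle inequality, each has at most one partner, so the pairing extends to a permutation $p$. Giving component $p(k)$ the index $k$ yields \eqref{A2} with constant $\delta/2$, without changing $x$, $\theta_0$, or the MCRLB. As there are finitely many permutations, \eqref{eq:main} follows from Prop.~\ref{prop:main}.

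(b) Sufficiency is Prop.~\ref{prop:main}. Suppose that \eqref{A2} fails for every $\delta$. Then, there is a subsequence on which $p$ is constant and $\omega_0\to\omega_*$, with $k\omega_*\equiv\tilde\omega_\ell$ for some $k\ne\ell$. For this pair, $p(k)=\ell$. Let $\cI=\{k\mid k\omega_*\equiv\tilde\omega_{p(k)}\}$ and
\begin{align*}
U=\sum_{k\in\cI,\;p(k)=k}k^2\tilde r_k^2,\qquad
W=\sum_{k\in\cI,\;p(k)\ne k}k^2\tilde r_{p(k)}^2>0.
\end{align*}
Applying \eqref{eq:main}, \eqref{eq:fit}, and Step~3 to the renumbered signal gives $N^3\mcrlb(\omega_0)\to6\tilde\sigma^2/(U+W)$, as well as $r_k\to\tilde r_{p(k)}$ for $k\in\cI$ and $r_k\to0$ otherwise.

Now compute the constants in the original numbering. The terms with $p(k)=k$ are unaffected by the renumbering, so they contribute $N^3(U/6+o(1))$ to both $C+E$ and $Q$. If $p(k)\ne k$, then harmonic $k$ is at distance at least $\delta/2$ from component $k$, and \eqref{eq:decay} gives $\sum_tt^je^{i\psi_{kt}}=\cO(N^j)$ for $j=1,2$. Such a term therefore contributes
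\begin{align*}
k^2r_k^2N^3\big(\tfrac16,\;\tfrac12,\;-\tfrac23,\;1\big)+\cO(N^2)
\end{align*}
to $(C,E,Z,D)$. Hence, $(C+E)/N^3\to(U+4W)/6$ and $Q/N^3\to U/6$. The leading term of \eqref{eq:main}, multiplied by $N^3$, thus tends to $6\tilde\sigma^2(U+4W)/U^2$, interpreted as $+\infty$ if $U=0$. This exceeds $6\tilde\sigma^2/(U+W)$, so \eqref{eq:main} fails.
\hfill$\square$

\end{document}
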